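# Global separability of skewed abundances with linear conditional expectations on sources and pair sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the blind estimation of material abundances from their linear mixtures. Caiafa, Salerno, Proto and Fiumi showed, for three materials, that linear conditional expectations between the abundances make each of them a stationary point of an $L^2$ non-Gaussianity (NG) measure. We obtain a global result for any number $P\ge3$ of materials. We assume that the abundances obey no linear constraint other than adding up to one, that one of them has nonzero skewness, and that their conditional expectations are linear given one abundance or the sum of two. For $P=3$, the last assumption is the original condition, imposed on all pairs of sources.

We prove that, up to a common sign, the local maxima of skewness are exactly the $P$ normalized abundances. We also determine all stationary points, their Hessians and their basins of attraction. If, in addition, no proper partial sum of abundances has zero skewness, then the NG measure with sufficiently strong Gaussian smoothing has a strict local extremum at every abundance and no false local maximum. These results concern exact distributions and need neither a parametric model nor pure pixels. Counterexamples show that the pair sums, the skewness conditions and the smoothing cannot be omitted.

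*Keywords:* Blind source separation (BSS); Dependent component analysis (DCA); Linear conditional expectation; Non-Gaussianity; Spectral unmixing

## 0. Introduction

A pixel of a hyperspectral image usually covers several materials (endmembers). In the linear mixing model, its spectrum is a combination of the endmember spectra, with the area fractions (abundances) as coefficients. When the spectra are unknown, recovering the abundances is a blind source separation problem. The abundances add up to one, so the guarantees of independent component analysis do not apply [1].

Caiafa and Proto [2] proposed the MaxNG algorithm, which seeks dependent sources among the local maxima of an NG measure. Its theoretical support is Theorem 3 of Caiafa, Salerno, Proto and Fiumi [3], formulated for three materials. That theorem states that a source $s_1$ is a local maximum or minimum of the measure whenever $E[s_0|s_1]$ is linear in $s_1$. Its proof establishes that the first derivative vanishes, and we show below that an inflection can occur. Later work [4,5] treated entropy and absolute moments under the same condition and gave criteria for a source to be a maximum or a minimum. These results are local, and they do not exclude false maxima such as those reported in [3].

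Global results are known under other hypotheses. For uncorrelated sources, linearity of the conditional expectations becomes pairwise mean independence. Ribot, Seigal and Zwiernik [6], following [7], proved that this model is generically identifiable, but abundances cannot all be uncorrelated. For the uniform law on a simplex, Anderson, Goyal and Rademacher [8] determined all local maxima of the third moment; see also [9,10]. Spectral algorithms based on third moments are available for Dirichlet proportions [11] and for a class of normalized infinitely divisible proportions [12]. They take as an input the total concentration or, more generally, weights computed from the chosen family.

In this paper, we derive global separability from a linear regression condition, without choosing a family of laws. The main step is to show that linearity given sources and pair sums, together with skewness and the sum-to-one constraint, forces the same algebraic form of the third moments as in the Dirichlet case. This yields a complete description of the skewness contrast, which we then transfer to the smoothed NG measure.

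The paper is organized as follows: Section 1 sets out the model; Section 2 states the separability theorem and a converse; Section 3 removes the scale and offset ambiguities; Section 4 deals with noise and the extraction of all sources at once; Section 5 gives examples and counterexamples; and Section 6 discusses the limitations. The longer proofs are in the appendices.

## 1. A probabilistic model for mixed pixels

### 1.1. Sensor signals (mixtures)

With $M$ channels and $P\ge3$ endmembers, a pixel is modeled by

$$x=As+n. \tag{1}$$

The unknown $M\times P$ matrix $A$ has full column rank. The noise $n$ is zero-mean Gaussian and independent of $s$, with known covariance $R_n$, possibly zero.

### 1.2. Fractional abundances (sources)

The sources satisfy

$$s_i\ge0,\qquad \sum_{i=0}^{P-1}s_i=1. \tag{2}$$

Throughout, their covariance matrix $C$ is assumed to have rank $P-1$, the largest value allowed by (2).

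### 1.3. Notation and basic definitions

- We write $\bar s_i=E[s_i]$ and $s_i'=s_i-\bar s_i$. A variable is *skewed* if its third central moment is nonzero.
- A *group* is a nonempty proper subset $I$ of $\{0,\dots,P-1\}$. Its indicator vector is $1_I$, its sum is $s_I=\sum_{i\in I}s_i$, and $\sigma_I>0$ is the standard deviation of $s_I$.
- Let $W$ be a $(P-1)\times M$ whitening matrix for $ACA^T$. The whitened noiseless mixture $y=WAs'$ is bounded and has identity covariance.
- There are unique vectors $b_i\in\mathbb R^{P-1}$ with $s_i'=b_i^Ty$, and $b_i^Tb_j=C_{ij}$. For a vector of *weights* $w\in\mathbb R^P$, put $b(w)=\sum_iw_ib_i$. This map is onto, and

$$b(w)=0\iff w_0=\dots=w_{P-1}. \tag{3}$$

- The unit vector $d_I=b(1_I)/\sigma_I$ extracts the normalized version of $s_I$. We abbreviate $d_{\{i\}}$ to $d_i$ and $\sigma_{\{i\}}$ to $\sigma_i$. Note that $d_{I^c}=-d_I$.
- Products of weight vectors, such as $wv$ and $w^2$, are taken entrywise.

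## 2. Spectral unmixing by local optimization

### 2.1. Measures of non-Gaussianity

The unit-variance source estimates are the variables $d^Ty$ with $\|d\|=1$. Gradients, Hessians and local extrema always refer to this unit sphere.

**Definition 1.** Let $\nu$ be a standard Gaussian variable independent of $y$, and let $\Phi$ be its pdf. For an aperture $h\ge0$, let $f_{d,h}$ be the pdf of $(d^Ty+h\nu)/\sqrt{1+h^2}$. The smoothed NG measure and the skewness are

$$\Gamma_h(d)=\int[f_{d,h}(z)-\Phi(z)]^2\,dz,\qquad S(d)=E[(d^Ty)^3]. \tag{4}$$

The measure of [2,3] is $\Gamma_0$, which requires a square-integrable pdf. For $h>0$, we apply a Gaussian Parzen window, as in [3], and then also restore unit variance.

**Definition 2.** Following [3], source $i$ is *separable* by a measure if $d_i$ is a local maximum or minimum of that measure. A local maximum is *false* if it is not one of the points $\pm d_i$.

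We encode the third moments in the commutative bilinear product

$$d\circ e=E[(d^Ty)(e^Ty)\,y]. \tag{5}$$

This is the usual algebra of a cubic form; see, e.g., [13]. The expression $f^T(d\circ e)$ is symmetric in $d,e,f$, and

$$\nabla S(d)=3\,[d\circ d-S(d)\,d]. \tag{6}$$

### 2.2. Global separability condition

**Definition 3.** The sources satisfy *condition* (L) if $E[s_k|s_I]$ is an affine function of $s_I$ for every $k$ and every group $I$ with one or two elements.

For $P=3$, a pair sum is one minus the remaining source. In that case (L) is exactly the condition of [3] for all pairs of sources.

**Theorem 4.** *Let $P\ge3$ and $\operatorname{rank}C=P-1$. Assume that (L) holds and that at least one source is skewed. Then there are real numbers $\kappa\ne0$, $\gamma$ and $m_0,\dots,m_{P-1}$, with $\sum_i m_i=1$ and at most one $m_i\ge1/2$, for which the following properties hold. We write $\varepsilon=\operatorname{sign}\kappa$, $m(w)=\sum_im_iw_i$ and $m_I=m(1_I)$.*

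*(I) The second and third moments satisfy*

$$b(w)\circ b(v)=\kappa\,b\big(wv-m(w)v-m(v)w\big),\qquad \gamma C=\operatorname{diag}(m)-mm^T. \tag{7}$$

*For $i\ne j$ and for every group $I$,*

$$(1-m_i)\,E[s_j'|s_i]=-m_js_i',\qquad S(d_I)=\frac{\kappa(1-2m_I)}{\sigma_I}. \tag{8}$$

*(II) The stationary points of $S$ are exactly the $2^P-2$ vectors $d_I$. At $d_I$, the Hessian of $\varepsilon S$ has the eigenvalue $3|\kappa|/\sigma_I$ with multiplicity $|I|-1$, and the eigenvalue $-3|\kappa|/\sigma_I$ with multiplicity $P-|I|-1$. Hence the local maxima of $\varepsilon S$ are exactly $d_0,\dots,d_{P-1}$, the local minima are their negatives, and all other stationary points are saddles.*

*(III) Steepest ascent, $\dot d=\varepsilon\nabla S(d)$, started at a unit vector $b(w)$, converges to $d_I$, where $I$ is the set of indices at which $w$ is largest. In particular, almost every starting point leads to a source.*

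*(IV) For every $\delta>0$ there is an $h_0$, depending on $\delta$ and on the law of $s$, such that for all $h\ge h_0$:*

- *the points $\pm d_i$ are strict local maxima of $\Gamma_h$ if $m_i<1/2$, and strict local minima if $m_i>1/2$;*
- *every other local maximum of $\Gamma_h$ lies within distance $\delta$ of some $d_I$ with $m_I=1/2$.*

*In particular, if every group sum is skewed, then for all large $h$ every source is separable by $\Gamma_h$, at least $P-1$ of them as maxima, and there is no false local maximum.*

**Proof.** See Appendix A.

The sign $\varepsilon$ need not be known. Since $S$ is odd, its local maxima are the vectors $\varepsilon d_i$.

Parts (II) and (III) use only the following third-order consequence of (L):

$$d_I\circ d_I\ \text{ is a multiple of }\ d_I\qquad\text{whenever }|I|\le2. \tag{9}$$

In words, the residual of the linear regression of each source on $s_I$ is uncorrelated with $s_I^2$. In this form, the hypothesis is also necessary for (III).

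**Proposition 5.** *In the model of Section 1, conclusion (III) holds for some sign $\varepsilon$ if and only if (9) holds and at least one source is skewed.*

**Proof.** See Appendix B.

## 3. Removal of the scale and offset ambiguities

Theorem 4 recovers normalized sources. To obtain the actual fractions, it is enough that two materials occur in arbitrarily pure pixels. We do not need to know which two.

Let $\hat d_i=\varepsilon d_i$ be the local maxima of $S$, and choose $q\ne0$ with $\sum_iq_i\hat d_i=0$. This use of the sum-to-one constraint is taken from [3].

**Corollary 6.** *Under the hypotheses of Theorem 4, suppose that $\operatorname{ess\,sup}s_i=1$ for at least two indices. Then*

$$\bar s_i=\frac12\left[1-(P-2)\frac{q_iS(\hat d_i)}{\sum_jq_jS(\hat d_j)}\right],\qquad s_i=\bar s_i+\lambda\, q_i\hat d_i^Ty. \tag{10}$$

*Here $\lambda$ is the unique real number of largest modulus for which all the variables $\bar s_i+\lambda q_i\hat d_i^Ty$ are almost surely nonnegative.*

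**Proof.** By (3), $q_i\hat d_i=\rho b_i$ for a common $\rho\neq0$. By (8), $q_iS(\hat d_i)=\rho\kappa(1-2m_i)$, and these numbers add up to $\rho\kappa(P-2)$. The first expression in (10) therefore equals $m_i$.

Let $\operatorname{ess\,sup}s_i=1$ and $j\ne i$. The affine function $E[s_j|s_i]$ lies between $0$ and $1-s_i$, so it equals $\bar s_j(1-s_i)/(1-\bar s_i)$. By (8), the ratio $m_j/\bar s_j$ is the same for all $j\neq i$. Applying this to two indices $i$, and using $P\ge3$, gives $m=\bar s$.

The candidates in (10) are thus $\bar s+ts'$ with $t=\lambda\rho$, and $t=1$ is admissible. One of the two indices above has $\bar s_i<1/2$. Letting $s_i$ approach one shows that every admissible $t$ satisfies

$$-1<-\frac{\bar s_i}{1-\bar s_i}\le t\le1.\qquad\square$$

## 4. Implementation

### 4.1. Noise and whitening

The matrix $W$ is computed from $\operatorname{Cov}(x)-R_n=ACA^T$. The observable vector $\tilde x=W(x-E[x])=y+Wn$ has the same third moments as $y$. Hence $S$ and the product (5) are available at every noise level.

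For $\Gamma_h$, we use the aperture correction of [3]. If $h^2\ge\|WR_nW^T\|$ and

$$h^*=\sqrt{h^2-d^TWR_nW^Td},$$

then $d^T\tilde x+h^*\nu$ has the law of $d^Ty+h\nu$. All parts of Theorem 4 therefore apply to the noisy model.

### 4.2. Extraction of all sources without deflation

As in the spectral methods of [11,12], local search can be replaced by an eigenvalue problem. Here the required constant is computed from the moments, without knowledge of the abundance law.

**Corollary 7.** *Under the hypotheses of Theorem 4, take orthonormal vectors $d,e$ and set*

$$K=\|d\circ e\|^2-(d\circ d)^T(e\circ e),\qquad B=\begin{pmatrix}0&Kd^T\\ d&E[(d^T\tilde x)\,\tilde x\tilde x^T]\end{pmatrix}. \tag{11}$$

*For almost every $d$, the matrix $B$ has $P$ distinct real eigenvalues. Deleting the first entry of its eigenvectors gives $d_0,\dots,d_{P-1}$, up to order and scale.*

**Proof.** Write $d=b(w)$ and $e=b(v)$, adding constants to the weights so that $m(w)=m(v)=0$. By (7), $m(wv)=0$, $m(w^2)=\gamma$, and

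$$d\circ(d\circ e)=\kappa^2b(w^2v),\qquad e\circ(d\circ d)=\kappa^2[b(w^2v)-\gamma e].$$

Subtracting and taking the inner product with $e$ gives $K=\kappa^2\gamma$. Equation (7) also gives $\gamma\,d^Tb_i=m_iw_i$ and $d\circ b_i=\kappa(w_ib_i-m_id)$. Consequently,

$$B\begin{pmatrix}\kappa m_i\\ b_i\end{pmatrix}=\kappa w_i\begin{pmatrix}\kappa m_i\\ b_i\end{pmatrix}.$$

The $w_i$ are distinct unless $d$ lies in one of finitely many hyperplanes. $\square$

## 5. Examples and counterexamples

### 5.1. Example 1: exchangeable abundances

For exchangeable sources, $E[s_k|s_I]$ equals $s_I/|I|$ if $k\in I$, and $(1-s_I)/(P-|I|)$ otherwise. Theorem 4 thus covers every skewed exchangeable law, with $m_i=1/P$.

This includes data set A of [3] for every $P\ge3$. There $s_k=v_k/\sum_iv_i$, where the $v_i$ are independent and uniform on $[0,1]$. To verify skewness, put $a_i=\delta_{i0}-1/P$, so that $s_0'=a^Tv/\sum_iv_i$, and let $L(t)=(1-e^{-t})/t$. Under the law tilted by $e^{-t\sum_iv_i}$, the $v_i$ remain independent and identically distributed, so $a^Tv$ is centered. The identity $X^{-3}=\frac12\int_0^\infty t^2e^{-tX}dt$ gives

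$$E[s_0'^3]=\frac12\Big(\sum_ia_i^3\Big)\int_0^\infty t^2L(t)^P\left[\frac2{t^3}-\frac{\cosh(t/2)}{4\sinh^3(t/2)}\right]dt.$$

The bracket is the tilted third cumulant $-(\log L)'''(t)$. It is positive by Lazarević's inequality, $(\sinh u/u)^3>\cosh u$ for $u>0$ [14]. Also $\sum_ia_i^3=(P-1)(P-2)/P^2>0$, so $s_0$ is skewed.

### 5.2. Example 2: mosaic pixels

Divide a pixel into finitely or countably many patches whose random areas $p_l$ add up to one. The joint law of the areas is arbitrary. Independently of the areas, give the patches independent material labels $\xi_l$, with $\Pr(\xi_l=i)=\bar s_i>0$. Then

$$s_i=\sum_lp_l\,1\{\xi_l=i\}. \tag{12}$$

These are finite-dimensional marginals of species sampling models, and they include every Dirichlet law [15].

Conditioning on the areas and on the set of patches with labels in $I$ gives

$$E[s_k|s_I]=\begin{cases}\bar s_k\,s_I/\bar s_I,&k\in I,\\ \bar s_k(1-s_I)/(1-\bar s_I),&k\notin I.\end{cases}$$

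With $c_r=E[\sum_lp_l^r]>0$, we have $C=c_2[\operatorname{diag}(\bar s)-\bar s\bar s^T]$ and $E[s_i'^3]=c_3\bar s_i(1-\bar s_i)(1-2\bar s_i)$. Every mosaic with $P\ge3$ therefore satisfies all hypotheses of Theorem 4. By (8), $m=\bar s$ and $\kappa=c_3/c_2$.

For these laws, many contrasts other than skewness are also free of false maxima.

**Proposition 8.** *Let the sources follow (12), and let $G\in C^2(\mathbb R)$ have a strictly convex derivative. Then the stationary points of $E[G(d^Ty)]$ are exactly the $d_I$, and its local maxima are exactly $d_0,\dots,d_{P-1}$.*

**Proof.** See Appendix C.

### 5.3. The hypotheses cannot be omitted

**Proposition 9.**

*(a) For every $P\ge4$, skewness and linear conditional expectations given single sources do not identify the normalized sources. Under these assumptions, a source can be a saddle point of $S$.*

*(b) Without skewness, (L) can hold while all unit-variance estimates have the same law.*

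*(c) For every fixed $h\ge0$, there is a law with $P=3$ and a smooth density on the simplex that satisfies (L), has all sources skewed, and makes $d_0$ neither a local maximum nor a local minimum of $\Gamma_h$.*

*(d) For the uniform law on the simplex with $P=4$, the point $d_{\{0,1\}}$ is a false local maximum of $\Gamma_h$ for all large $h$.*

**Proof.** See Appendix D.

By (c), the threshold in (IV) must depend on the law. The case $h=0$ shows that the conclusion of [3, Theorem 3(III)] has to be read as stationarity. By (d), the exception for groups with $m_I=1/2$ does occur, even with unlimited data.

## 6. Conclusion and discussion

The condition introduced in [3] gives much more than stationarity once it is imposed on sources and pair sums and one source is skewed. For any $P\ge3$, skewness then has exactly one local maximum per material, and its basins of attraction are explicit. If every group sum is skewed, a sufficiently smoothed NG measure also separates all the sources without false maxima.

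Our statements concern exact distributions, a fixed mixing matrix and a known noise covariance. The threshold $h_0$ comes from a compactness argument and is not estimated. Finite-sample bounds, and a test of the pair-sum condition on real images, remain to be carried out.

## Appendix A. Proof of Theorem 4

Let $|I|\le2$. By (L), $E[y|s_I]=(d_I^Ty)\,a$ for some vector $a$. Multiplying by $d_I^Ty$ and taking expectations gives $a=d_I$, that is,

$$E[y\,|\,d_I^Ty]=(d_I^Ty)\,d_I. \tag{13}$$

Multiplying (13) by $(d_I^Ty)^2$ and taking expectations proves (9).

### A.1. Proof of (I)

By (9), there are numbers $\lambda_i$ and $\lambda_{ij}=\lambda_{ji}$ such that

$$b_i\circ b_i=\lambda_ib_i,\qquad (b_i+b_j)\circ(b_i+b_j)=\lambda_{ij}(b_i+b_j)\quad(i\ne j).$$

Expanding the second identity gives

$$b_i\circ b_j=a_{ij}b_i+a_{ji}b_j,\qquad a_{ij}=\tfrac12(\lambda_{ij}-\lambda_i).$$

We now use the sum-to-one constraint. Since $\sum_jb_j=0$,

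$$0=b_i\circ\sum_jb_j=\Big(\lambda_i+\sum_{j\ne i}a_{ij}\Big)b_i+\sum_{j\ne i}a_{ji}b_j.$$

By (3), all $P$ coefficients on the right are equal. Call their common value $-t_i$, and put $\kappa=\sum_it_i$. Then $a_{ji}=-t_i$ for all $j\ne i$, and $\lambda_i=\kappa-2t_i$. Thus, for all $i$ and $j$,

$$b_i\circ b_j=\kappa\,\delta_{ij}b_i-t_jb_i-t_ib_j. \tag{14}$$

For $i\ne j$, the symmetry $b_j^T(b_i\circ b_i)=b_i^T(b_i\circ b_j)$ becomes

$$(\kappa-t_i)\,C_{ij}=-t_jC_{ii}. \tag{15}$$

Suppose that $\kappa=0$. Then $t_iC_{ij}=t_jC_{ii}$ and $t_jC_{ij}=t_iC_{jj}$, so

$$\|t_jb_i-t_ib_j\|^2=t_j^2C_{ii}-2t_it_jC_{ij}+t_i^2C_{jj}=0.$$

As $P\ge3$, the vectors $b_i$ and $b_j$ are linearly independent. Hence all $t_i$ vanish, and the product (14) is identically zero. This contradicts the existence of a skewed source.

Therefore $\kappa\ne0$. Put $m_i=t_i/\kappa$. The first identity in (7) follows from (14) by bilinearity. Since $E[s_j'|s_i]=(C_{ij}/C_{ii})s_i'$, the first identity in (8) follows from (15). The second follows from $b(1_I)\circ b(1_I)=\kappa(1-2m_I)\,b(1_I)$.

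It remains to treat the covariance. If some $m_i=1$, then (15) gives $m_j=0$ for $j\ne i$, and the second identity in (7) holds with $\gamma=0$. Otherwise, put $r_i=C_{ii}/(1-m_i)\ne0$. By (15), $C_{ij}=-m_jr_i$ for $i\ne j$, so $m_jr_i=m_ir_j$ for all $i,j$. Summing over $j$ gives $r_i=m_ir$, where $r=\sum_jr_j$ must be nonzero. The identity then holds with $\gamma=1/r$.

Finally, suppose that $m_i,m_j\ge1/2$ with $i\ne j$. By (7),

$$\gamma\operatorname{Var}\Big(\frac{s_i}{m_i}-\frac{s_j}{m_j}\Big)=\frac1{m_i}+\frac1{m_j}>0.$$

Hence $\gamma>0$, and $m_k(1-m_k)=\gamma C_{kk}>0$ for every $k$. All $m_k$ are then positive. Since $P\ge3$, their sum exceeds one, a contradiction.

### A.2. Proof of (II)

Let $d=b(w)$ be a unit vector. By (3), (6) and (7), it is stationary if and only if $w^2$ is a linear combination of $w$ and the constant vector. Since $w$ is not constant, this means that it takes exactly two values. Equivalently, $d=d_I$, where $I$ is the set on which $w$ takes the larger value. By (3), different groups give different vectors. This reduction to two values is the one used for the uniform law in [8].

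Fix $d=d_I$. For a unit vector $e\perp d$, the second derivative of $S(d\cos t+e\sin t)$ at $t=0$ is $e^T\mathcal He$, where

$$\mathcal He=6\,d\circ e-3S(d)\,e.$$

The operator $\mathcal H$ is symmetric and has $d$ as an eigenvector. Its eigenvalues on $d^\perp$ can therefore be computed modulo $d$. By (7) and (8),

$$\mathcal H\,b(v)=\frac{3\kappa}{\sigma_I}\,b\big((1_I-1_{I^c})\,v\big)-6\kappa\,m(v)\,d.$$

The map $b$ identifies $\mathbb R^{P-1}/\mathbb Rd$ with $\mathbb R^P/\operatorname{span}(1_I,1_{I^c})$. This space is the direct sum of the classes of vectors supported on $I$ and on $I^c$, which have dimensions $|I|-1$ and $P-|I|-1$. On these summands, $\mathcal H$ acts as $3\kappa/\sigma_I$ and $-3\kappa/\sigma_I$, respectively. This proves (II).

### A.3. Proof of (III)

Add a constant to $w$ so that $\max_iw_i=1$. For $0\le\tau<1$, define

$$w_i(\tau)=\frac{w_i}{1-\tau w_i},\qquad r(\tau)=\|b(w(\tau))\|,\qquad d(\tau)=\frac{b(w(\tau))}{r(\tau)}.$$

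Distinct weights remain distinct, so $r(\tau)>0$. Let $\Pi$ be the orthogonal projection onto $d(\tau)^\perp$. Since $w'(\tau)=w(\tau)^2$, equations (6) and (7) give

$$d'(\tau)=\frac{\Pi\, b(w(\tau)^2)}{r(\tau)}=\frac{r(\tau)}{3|\kappa|}\,\varepsilon\nabla S(d(\tau)).$$

Thus $d(\tau)$ is the ascent trajectory at time $t=\int_0^\tau r(u)\,du/(3|\kappa|)$. As $\tau\to1$, we have $(1-\tau)w(\tau)\to1_I$. Hence $r(\tau)\sim\sigma_I/(1-\tau)$, so $t\to\infty$ and $d(\tau)\to d_I$.

### A.4. Proof of (IV)

Put $\Delta(\omega,d)=E[e^{\mathrm i\omega d^Ty}]-e^{-\omega^2/2}$. Plancherel's identity gives

$$\Gamma_h(d)=\frac{\sqrt{1+h^2}}{2\pi}\int|\Delta(\omega,d)|^2e^{-h^2\omega^2}\,d\omega. \tag{16}$$

The derivative of $\Delta$ in a tangent direction $e$ is $\mathrm i\omega E[(e^Ty)\exp(\mathrm i\omega d^Ty)]$. By (13), it vanishes at $\pm d_I$ for $|I|\le2$. These points are therefore stationary for every $h>0$. This is the Fourier form of the argument in [3].

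For unit $d$, the function $\Delta$ and its first two $\omega$-derivatives vanish at $\omega=0$. Taylor's formula gives $\Delta=\omega^3R$, where

$$R(\omega,d)=\frac12\int_0^1(1-u)^2\,(\partial_\omega^3\Delta)(u\omega,d)\,du,\qquad R(0,d)=-\frac{\mathrm i}6S(d).$$

Since $y$ is bounded, $R$ and its $d$-derivatives up to order two are continuous and are bounded by a constant times $1+\omega^2$. Substituting $\omega=t/h$ in (16) shows that $\Gamma_h$ is a positive multiple of

$$F_h(d)=\frac{36\int t^6e^{-t^2}|R(t/h,d)|^2\,dt}{\int t^6e^{-t^2}\,dt}.$$

By dominated convergence,

$$F_h\to S^2\quad\text{in the }C^2\text{ norm on the sphere, as }h\to\infty. \tag{17}$$

By (8) and (II), the Hessian of $S^2$ at $d_I$ has the eigenvalues

$$\frac{6\kappa^2(1-2m_I)}{\sigma_I^2}\quad\text{and}\quad-\frac{6\kappa^2(1-2m_I)}{\sigma_I^2}, \tag{18}$$

with multiplicities $|I|-1$ and $P-|I|-1$. At $\pm d_i$, it is negative definite if $m_i<1/2$ and positive definite if $m_i>1/2$. These points are exactly stationary for $F_h$, so (17) proves the first assertion.

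Suppose that the second assertion fails for some $\delta$. Then there are $h_n\to\infty$ and local maxima $d^{(n)}$ of $F_{h_n}$ that differ from every $\pm d_i$ with $m_i<1/2$ and have distance at least $\delta$ from every $d_I$ with $m_I=1/2$. Passing to a subsequence, let $d^{(n)}\to d^*$. By (17), $S^2$ has zero gradient and a negative semidefinite Hessian at $d^*$.

If $\nabla S(d^*)\ne0$, then $S(d^*)=0$, and this Hessian equals $2\nabla S\,\nabla S^T$. That matrix has a positive eigenvalue, which is impossible. Hence $d^*=d_I$ for some group, and $m_I\ne1/2$ by the distance condition. By (18), semidefiniteness then forces $d^*=\pm d_i$ with $m_i<1/2$.

By (17), there is a fixed coordinate ball around $d^*$ on which $F_{h_n}$ is strictly concave for all large $n$. It has at most one stationary point in that ball, and $d^*$ is one. Thus $d^{(n)}=d^*$ for large $n$, a contradiction.

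The final statement of (IV) follows because, by (8), $s_I$ is skewed exactly when $m_I\ne1/2$. $\square$

## Appendix B. Proof of Proposition 5

The derivation of (14) and of $\kappa\neq0$, and the argument of Section A.3, use only (9) and a skewed source. This proves sufficiency.

Conversely, assume (III) and fix $i\ne j$. By (3), the linear functional $\ell(b(w))=w_i-w_j$ is well defined. Take a unit vector $d=b(w)$ with $w_i=w_j>w_k$ for all other $k$.

If $\ell(\nabla S(d))\ne0$, the trajectory through $d$ contains a point whose unique largest weight has index $i$, and another whose unique largest weight has index $j$. It would then converge to both $d_i$ and $d_j$, which is impossible. By (6), it follows that $\ell(d\circ d)=0$.

This quadratic identity holds on a nonempty open cone in $\ker\ell$, and hence on all of $\ker\ell$. Apply it to $d_I$, for every pair $i,j$ contained in $I$ or in $I^c$. The weights of $d_I\circ d_I$ are then constant on $I$ and on $I^c$, which proves (9).

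Finally, (III) excludes $S\equiv0$, so the argument of Section A.1 gives $\kappa\ne0$. By (14), $\sum_i\sigma_iS(d_i)=\kappa(P-2)\ne0$, and some source is skewed. $\square$

## Appendix C. Proof of Proposition 8

We express all partial derivatives through one function of one variable. A similar device is familiar from extremal problems for weighted sums of gamma variables; see, e.g., [16].

Here $m=\bar s$. Parametrize the sphere by $d=b(w)$, with $m(w)=0$ and $c_2\,m(w^2)=1$. Then

$$z=d^Ty=w^Ts=\sum_lp_lw_{\xi_l}.$$

Fix $w$, put $z_l=z-p_lw_{\xi_l}$, and define

$$H(t)=E\Big[\sum_lp_l\,G'(z_l+p_lt)\Big].$$

This function is continuously differentiable and strictly convex. Since $\xi_l$ is independent of $(p_l,z_l)$,

$$\frac{\partial}{\partial w_i}E[G(w^Ts)]=E[s_iG'(z)]=m_iH(w_i).$$

The Lagrange conditions are therefore $H(w_i)=\alpha+\beta w_i$ for all $i$. A line meets a strictly convex graph at most twice, and any two points of the graph lie on a line. Hence the stationary points are exactly those for which $w$ takes two values, namely the $d_I$. At such a point, $\beta$ is the slope of the chord of $H$ between the two values.

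The tangent vectors $v$ at $d_I$ are given by $m(v1_I)=m(v1_{I^c})=0$, that is, by $E[v_{\xi_l}|w_{\xi_l}]=0$. The cross terms in $E[G''(z)(\sum_lp_lv_{\xi_l})^2]$ consequently vanish. The Hessian of the Lagrangian on the tangent space is

$$E\Big[G''(z)\sum_lp_l^2v_{\xi_l}^2\Big]-\beta\,m(v^2)=\sum_im_iv_i^2\,[H'(w_i)-\beta].$$

By strict convexity, the last bracket is positive on $I$ and negative on $I^c$. If $|I|\ge2$, there is a nonzero tangent vector supported on $I$, and it gives a positive value. If $|I|=1$, every tangent vector vanishes on $I$, and the form is negative definite. $\square$

## Appendix D. Proof of Proposition 9

**(a)** Let $s$ be uniform on the simplex, and define

$$\tilde s_0=\frac{s_1+s_2}2,\quad \tilde s_1=\frac{s_0+s_2}2,\quad \tilde s_2=\frac{s_0+s_1}2,\quad \tilde s_k=s_k\quad(k\ge3).$$

This is an abundance vector, and it is an invertible linear image of $s$. With suitable mixing matrices, the two vectors produce the same observations. Both have a skewed component. Since $s$ satisfies (L), both have linear conditional expectations given any one of their own components. By Theorem 4(II) for $s$, the first three components of $\tilde s$ are saddle points of $S$.

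**(b)** Let $s$ be uniform on a $(P-1)$-dimensional ball contained in the simplex. Then $y$ is spherically symmetric. Equation (13) holds in every direction, and the law of $d^Ty$ does not depend on $d$.

**(c)** Let $f_0$ be a smooth, radial, compactly supported pdf on $\mathbb R^2$ with identity covariance and $f_0(0)>0$. Let $\psi$ be a smooth radial pdf supported in a closed disc on which $f_0>0$. For real homogeneous polynomials $q_3$ and $q_5$ of degrees three and five, put

$$f=f_0+\eta\,[q_3(\partial)-q_5(\partial)]\,\psi.$$

For small $\eta>0$, this is a pdf with zero mean and identity covariance. Let $y$ have pdf $f$. Write $d(\theta)=(\cos\theta,\sin\theta)^T$ and $q_j(\theta)=q_j(d(\theta))$. Then

$$E[e^{\mathrm i\omega d(\theta)^Ty}]=\hat f_0(\omega)+\mathrm i\eta\,[\omega^3q_3(\theta)+\omega^5q_5(\theta)]\,\hat\psi(\omega), \tag{19}$$

where the radial transforms $\hat f_0$ and $\hat\psi$ are real. By (16),

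$$\Gamma_h(d(\theta))=\text{const}+\eta^2\,\|\omega^3q_3(\theta)+\omega^5q_5(\theta)\|_*^2.$$

Here $\|\cdot\|_*$ is the $L^2$ norm in $\omega$ with weight $(2\pi)^{-1}\sqrt{1+h^2}\,\hat\psi(\omega)^2e^{-h^2\omega^2}$. It is finite on polynomials, also for $h=0$, because $\hat\psi$ decays rapidly.

Choose $\lambda$ so that $\omega^3-\lambda\omega^5$ is orthogonal to $\omega^5$. Put $a=\|\omega^3-\lambda\omega^5\|_*>0$ and $\mu=a/\|\omega^5\|_*$. We take

$$q_3(\theta)=\cos3\theta,\qquad q_5(\theta)=\mu\,g(\theta)-\lambda\cos3\theta,$$

where

$$g(\theta)=-\tfrac72\cos3\theta+\tfrac34(5\cos\theta+\cos5\theta)+5\sin\theta-\sin5\theta.$$

These functions are restrictions to the circle of homogeneous polynomials of the required degrees. Direct calculation gives

$$g'(\theta)=\sin3\theta\,\big(\tfrac{21}2-\tfrac{15}2\cos2\theta+10\sin2\theta\big),\qquad g(\theta)=1+\tfrac92\theta^2+20\theta^3+O(\theta^4).$$

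The $\theta$-derivative of (19) thus vanishes at $\theta_k=2\pi k/3$ for every $\omega$. By uniqueness of Fourier transforms, $E[d'(\theta_k)^Ty\,|\,d(\theta_k)^Ty]=0$. For small $\sigma>0$, the variables

$$s_k=\tfrac13+\sigma\,d(\theta_k)^Ty,\qquad k=0,1,2,$$

therefore satisfy (2) and (L), with $d_k=d(\theta_k)$. Equation (19) gives $S(d(\theta))=-6\eta\cos3\theta$, so all three sources are skewed. However,

$$\Gamma_h(d(\theta))=\text{const}+\eta^2a^2[\cos^23\theta+g(\theta)^2]=\Gamma_h(d_0)+40\,\eta^2a^2\theta^3+O(\theta^4).$$

Hence $d_0$ is not a local extremum.

**(d)** Let $d^*=d_{\{0,1\}}$. By Section A.4, the gradient of $\Delta$ vanishes at $d^*$, so $d^*$ is stationary for $\Gamma_h$. The law of $d^{*T}y$ is symmetric, so $\operatorname{Im}\Delta$ also vanishes there. Thus $(\operatorname{Im}\Delta)^2$ contributes nothing to the Hessian of (16) at $d^*$.

Next, $\operatorname{Re}\Delta=\omega^4R_4(\omega,d)$, where $R_4(0,d)=k(d)/24$ and $k(d)=E[(d^Ty)^4]-3$. The argument leading to (17), with one more order in Taylor's formula, shows that a positive multiple of the Hessian of $\Gamma_h$ at $d^*$ converges to that of $k^2$.

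For the uniform law with $P=4$,

$$E\Big[\prod_is_i^{n_i}\Big]=\frac{3!\,\prod_in_i!}{(3+\sum_in_i)!}.$$

When $\sum_iw_i=0$, this gives

$$E[(w^Ts)^2]=\frac1{20}\sum_iw_i^2,\qquad E[(w^Ts)^4]=\frac1{280}\Big(\sum_iw_i^2\Big)^2+\frac1{140}\sum_iw_i^4.$$

On the unit-variance sphere, therefore,

$$k=-\frac67+\frac1{140}\sum_i(w_i^2-5)^2.$$

The point $d^*$ corresponds to $w=\sqrt5\,(1,1,-1,-1)$, where $k$ has a negative, nondegenerate minimum. The Hessian of $k^2$ is negative definite there, so $d^*$ is a strict local maximum of $\Gamma_h$ for all large $h$. $\square$
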